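# Closedness of Mixed Integer Hulls of Rationally Translated Semidefinite Cones

Claude

*Autonomous unpublished manuscript*

## Summary

Morán and Dey characterized when the mixed integer hull of one Lorentz cone constraint is closed, and showed that this can be checked in polynomial time. The cone $\mathbf L^3$ is the cone of $2\times2$ positive semidefinite matrices. We ask what happens for larger matrices, and answer the question for rational data whose constraint map is onto the symmetric matrices.

With at least four independent integrality conditions, closedness is rigid. After a change of basis, the conditions must involve exactly the entries of one principal block, with at most one diagonal entry left continuous. Closedness is then decided by a rank condition that can be tested one prime at a time. Checking it is coNP-hard. Already for $3\times3$ matrices and six integer variables, it is at least as hard as quadratic residuosity.

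## Notation and Definitions

### Simple semidefinite mixed integer sets

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices with the trace inner product, and let $\mathbb S^m_+$ be the positive semidefinite cone. For rational linear maps $A,B$ into $\mathbb S^m$ and a rational $b\in\mathbb S^m$, put

$$\mathcal P=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}\mid A(x)+B(y)-b\in\mathbb S^m_+\}.$$

**Standing assumption.** The map $(x,y)\mapsto A(x)+B(y)$ is onto $\mathbb S^m$. Proper affine sections of the cone are not treated here.

- Let $Y=B(\mathbb R^{n_2})$, $\mathcal L=A(\mathbb Z^{n_1})+Y-b$ and $S=\mathbb S^m_+\cap\mathcal L$.
- Let $\mathcal Q=Y^\perp$ and $k=\dim\mathcal Q$. Thus $k$ counts the independent integrality conditions.
- The Hermite normal form gives, in polynomial time, a rational basis $Q_1,\dots,Q_k$ of $\mathcal Q$ and $\beta\in\mathbb Q^k$ such that
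$$\mathcal L=\pi^{-1}(\Gamma),\qquad \pi(X)=(\langle Q_j,X\rangle)_{j\le k},\qquad\Gamma=\beta+\mathbb Z^k.$$
- For a subspace $U\subseteq\mathbb R^m$, let $\mathbb S(U)$ and $\mathbb S_+(U)$ be the symmetric and the positive semidefinite matrices with range in $U$. Let
$$\mathcal Q_U=\{Q\in\mathcal Q\mid u^TQu=0\text{ for all }u\in U\}.$$

A subspace is *rational* if rational vectors span it. We freely use rational changes of basis $X\mapsto CXC^T$.

### Others

**Definition 1** (Occupied subspace)**.** *A subspace $U$ is occupied if it contains the range of a matrix of $S$.*

**Definition 2** (Block type)**.** *$\mathcal L$ has block type of order $s\ge3$ if, after a rational change of basis, $Y$ consists of all matrices whose leading $s\times s$ block*

- *is zero (type I), or*
- *is zero outside position $(s,s)$ (type II).*

*Let $R(X)$ be the leading block of $X$ in type I, and the first $s-1$ rows of that block in type II. Put $\mathcal R=\{R(X)\mid X\in\mathcal L\}$.*

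After scaling, $\mathcal R=\{R_0+\sum_jx_jR_j\mid x\in\mathbb Z^k\}$ with integer matrices $R_j$.

- $N$ is a positive integer such that $\mathcal R+N\,R(Z)=\mathcal R$ for all integer $Z\in\mathbb S^m$. The index of the lattice generated by $R_1,\dots,R_k$ is one choice.
- For a prime $p$, the set $\mathcal R_p$ is obtained by letting $x$ range over $\mathbb Z_p^k$, where $\mathbb Z_p$ denotes the $p$-adic integers.
- $d_1(R)\mid d_2(R)\mid\cdots$ are the diagonal entries of the Smith normal form of $R$, zeros included.

**Definition 3** (Finite cover, for $k=3$)**.** *For $z\in\mathbb R^3$, let $\mathcal Z(z)$ be the set of points $[c]$ of the real projective plane such that $\mathcal Q_U=\mathbb R\sum_j c_jQ_j$ for some $U$ with $z\in\pi(\mathbb S_+(U))$. Put $\mathcal Z=\mathcal Z(0)$.*

*A finite cover of $\mathcal Z$ consists of finitely many rational lines $z_i^\perp$ and finitely many points whose union contains $\mathcal Z$. A nonzero rational vector is exceptional if it is parallel to some $z_i$ or orthogonal to an irrational one of these points.*

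The exceptional vectors lie on finitely many lines through the origin.

## Preliminary Results

### Earlier work

Moussafir [1] studied closedness of integer hulls of polyhedra. Dey and Morán [2] gave a criterion for general convex sets in terms of the rays contained in the hull. The closest work is by Morán and Dey [3, 4]. It gives explicit characterizations for the Lorentz cone and, more generally, for cones over strictly convex sets. All proper nonzero faces of those cones are rays, which is false for $\mathbb S^m_+$ when $m\ge3$.

The semigroup of integer points of $\mathbb S^m_+$ is studied in [5]. I know of no earlier characterization or complexity result for the hulls considered here.

### Known facts

- **(K)** If $S$ is closed and $H=\overline{\operatorname{conv}}(S)$ contains no line, then the extreme points of $H$ lie in $S$, and $H=\operatorname{conv}(S)+\operatorname{rec}(H)$ [6].
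- **(H)** A subset of $\mathbb Q^k$ is *thin* if it lies in a finite union of proper subvarieties and of images of the rational points of irreducible $k$-dimensional varieties under dominant maps of degree at least 2. For example, if $F(z,t)$ is irreducible over $\mathbb Q(z)$ and $\deg_tF\ge2$, then the set of $z$ for which $F(z,\cdot)$ has a rational root is thin. A thin set has $o(T^k)$ integer points of norm at most $T$ [7, §3.4]. Hence *every nonempty open cone contains a point of $\Gamma$ outside any given thin set.*
- **(G)** Suppose a rational space of quadratic forms has dimension at least 2 and consists of multiples of one linear form $\lambda^Tu$. Then $\lambda$ is proportional to a rational vector, since $\lambda^Tu$ is the gcd of two independent rational members.

### Mixed integer hulls of translated cones

The next statement adapts the ray criterion of [2]. It extends the lattice cone criterion of [3] to translated lattices.

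**Proposition 1.** *$\operatorname{conv}(\mathcal P)$ is closed if and only if $\mathcal Q_U$ is rational for every occupied subspace $U$.*

## Main Results

All statements are made under the standing assumption.

### 1. Characterization of closedness

**Theorem 1.** *$\operatorname{conv}(\mathcal P)$ is closed exactly in the following cases.*

1. *$k\le1$.*
2. *$k=2$ and $0\notin\mathcal L$.*
3. *$k=3$, $0\notin\mathcal L$, $\mathcal Z$ has a finite cover, and $\mathcal Z(z)$ has only rational points for each exceptional $z\in\Gamma$.*
4. *$k\ge4$, $\mathcal L$ has block type of some order $s$, and every matrix of $\mathcal R$ has rank at least $s-1$.*

*For $\mathcal L$ of block type, the rank condition fails if and only if $N\mid d_{s-1}(R)$ for some $R\in\mathcal R$. Equivalently, for every prime $p\mid N$, the set $\mathcal R_p$ contains a matrix of rank at most $s-2$.*

In particular, a closed hull with $k\ge4$ requires $k\in\{5,6,9,10,14,15,\dots\}$, whatever $b$ is. For the Lorentz cone, by contrast, $0\notin\mathcal L$ always suffices.

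**Corollary 1.** *Let $m\ge3$ and $b=M/N$ with $M\in\mathbb S^m$ integer. The convex hull of the integer symmetric matrices $X\succeq b$ is closed if and only if $N\nmid d_{m-1}(M)$.*

### 2. Checking closedness

**Theorem 2.** *Closedness of $\operatorname{conv}(\mathcal P)$ is decidable. Moreover:*

1. *It can be checked in polynomial time if $k\le2$, and for the sets of Corollary 1.*
2. *On instances with $k\ne3$ it belongs to coNP.*
3. *For each fixed $k\ne3$ it can be checked in polynomial time with an oracle for integer factorization.*

### 3. Hardness for pure integer problems

**Theorem 3.**

1. *For integers $\alpha$ and $N\ge1$, the convex hull of the points $x\in\mathbb Z^6$ with*
$$\begin{pmatrix}1+Nx_1&x_2&Nx_3\\x_2&\alpha+Nx_4&Nx_5\\Nx_3&Nx_5&Nx_6\end{pmatrix}\succeq0$$
*is closed if and only if $\alpha$ is not a square modulo $N$.*
2. *With $m\ge3$ part of the input and $n_2=0$, checking closedness is coNP-complete.*

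So the polynomial time algorithm of [3] has no analogue for $3\times3$ matrices, unless quadratic residuosity can be decided in polynomial time.

## Proofs

### 1. Characterization of closedness

#### Step 1: Reducing to faces (Proposition 1)

The affine map $(x,y)\mapsto A(x)+B(y)-b$ is onto and sends $\mathcal P$ onto $S$. The kernel of its linear part is spanned by integer vectors, so $\operatorname{conv}(\mathcal P)$ is invariant under this kernel. Thus $\operatorname{conv}(\mathcal P)$ is the preimage of $\operatorname{conv}(S)$, and one is closed exactly when the other is.

The orthogonal complement of $\pi(\mathbb S(U))$ is $\{c\mid\sum_j c_jQ_j\in\mathcal Q_U\}$. So $\mathcal Q_U$ is rational exactly when $\pi(\mathbb S(U))$ is.

**Claim.** *Let $X\in S$, $D\succeq0$ and $U=\operatorname{range}(X+D)$. If $W=\pi(\mathbb S(U))$ is rational, then $X+D\in\operatorname{conv}(S)$.*

Choose a linear right inverse $\sigma:W\to\mathbb S(U)$ of $\pi$. For some $\varepsilon>0$ we have $X+tD+\sigma(w)\succeq0$ whenever $t\ge1$ and $\|w\|<\varepsilon$. Let $W_0\subseteq W$ be the smallest rational subspace containing $\pi(D)$.

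By Kronecker's theorem, the vectors $w\in W_0$ with $t\pi(D)+w\in\mathbb Z^k$ for some $t\ge1$ are dense in $W_0$. So $0$ is a convex combination of such vectors $w_i$ with $\|w_i\|<\varepsilon$. The corresponding matrices $X+t_iD+\sigma(w_i)$ lie in $S$, and the same combination of them is $X+tD$ with $t\ge1$. Since $X\in S$, the claim follows.

By (H), $S$ contains a positive definite matrix. Applying the claim to it shows that $\overline{\operatorname{conv}}(S)$ has recession cone $\mathbb S^m_+$. By (K),

$$\operatorname{conv}(S)\text{ is closed}\iff S+\mathbb S^m_+\subseteq\operatorname{conv}(S).$$

The claim now gives sufficiency, because $\operatorname{range}(X+D)$ is occupied.

For necessity, let $X\in S\cap\mathbb S_+(U)$ and $D\in\mathbb S_+(U)$. Then $X+D$ is a convex combination of points of $S$, all lying in the face $\mathbb S_+(U)$. Hence $\pi(\mathbb S(U))$ is spanned by the rational set $\pi(S\cap\mathbb S_+(U))$. ∎

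#### Step 2: At most three integrality conditions

**Case 1: $k\le1$.** Every subspace of $\mathbb R^k$ is rational, so the hull is closed.

**Case 2: $k\ge2$ and $0\in\mathcal L$.** Every line $\mathbb Rv$ is occupied. Closedness would make $v^TQ_2v/v^TQ_1v$ rational wherever it is defined, hence locally constant. This contradicts the independence of $Q_1$ and $Q_2$.

**Case 3: $k=2$ and $0\notin\mathcal L$.** For occupied $U$, the space $\pi(\mathbb S(U))$ contains a nonzero rational $z$. It equals $\mathbb Rz$ or $\mathbb R^2$, so the hull is closed.

**Case 4: $k=3$ and $0\notin\mathcal L$.** For the same reason, only a two-dimensional $\pi(\mathbb S(U))$ can be irrational. So the hull fails to be closed exactly when $\mathcal Z(z)$ has an irrational point for some $z\in\Gamma$. Note that $\mathcal Z(z)\subseteq\mathcal Z\cap z^\perp$.

- **Case 4a: $\mathcal Z$ has a finite cover.** Two distinct rational lines meet in a rational point. So every $z\in\Gamma$ for which $\mathcal Z(z)$ has an irrational point is exceptional. This gives condition 3.

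- **Case 4b: $\mathcal Z$ has no finite cover.** The set $\mathcal Z$ is semialgebraic over $\mathbb Q$. If it has dimension 2, it contains an arc of a smooth rational conic. Otherwise a nonzero rational form vanishes on it. In both cases there is a $\mathbb Q$-irreducible form $f$ of degree at least 2 such that $\gamma=\mathcal Z\cap\{f=0\}$ is infinite.

  The set $\{([c],z)\mid[c]\in\gamma\cap\mathcal Z(z)\}$ has dimension 3, because its fibers over $\gamma$ have dimension 2. Its fibers over $z$ are finite, except over finitely many lines, where they have dimension at most 1. So the cone $\{z\mid\gamma\cap\mathcal Z(z)\ne\emptyset\}$ has nonempty interior.

  The rational $z$ for which $z^\perp$ contains a rational zero of $f$ form a thin set. Indeed, if $f$ is not absolutely irreducible, it has only finitely many rational zeros. If it is, then $\{([c],z)\mid f(c)=0,\ c^Tz=0\}$ is irreducible and maps to $z$-space with degree $\deg f$.

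  By (H), some $z\in\Gamma$ has an irrational point in $\mathcal Z(z)$. The hull is not closed.

**Example 1.** Require the diagonal entries to lie in $\frac12+\mathbb Z$, and leave the other entries continuous. For $m=3$, a diagonal form vanishing on a plane is singular, so the three coordinate lines cover $\mathcal Z$. No exceptional vector lies in $\Gamma$, so the hull is closed. For $m\ge4$ it is not closed, by Theorem 1.

#### Step 3: Closedness forces block type when $k\ge4$

Throughout this step, $k\ge4$ and the hull is closed. We need the following lemma. It uses the factorization $X=GG^T$ familiar from low-rank semidefinite programming [8].

**Lemma 1.** *Let $r\ge2$, $G\in\mathbb R^{m\times r}$, $GG^T\in S$ and $U=\operatorname{range}(G)$. Assume that*

1. *$Q\mapsto G^TQG$ maps $\mathcal Q$ onto $\mathbb S^r$;*
2. *$Q\mapsto QG$ is injective on $\mathcal Q$.*

*Then $r$ divides $\dim\mathcal Q_U$. If $\dim\mathcal Q_U=r$, then every $Q\in\mathcal Q_U$ has rank at most 2.*

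*Proof.* Put $\varphi(G')=\pi(G'G'^T)$. Its components have gradients $2Q_jG$ at $G$, and these are independent by assumption 2. So $\mathcal M=\varphi^{-1}(\varphi(G))$ is a manifold near $G$, with normal space $\mathcal QG$ at $G$.

For $G'\in\mathcal M$ near $G$, both assumptions persist. The kernel of $Q\mapsto G'^TQG'$ therefore varies continuously. It is rational by Proposition 1, so it is locally constant and equals $\mathcal Q_U$.

Let $Q\in\mathcal Q_U$ and $T\in\mathbb S^r$. The function $G'\mapsto\langle T,G'^TQG'\rangle$ vanishes on $\mathcal M$ near $G$. Its gradient $2QGT$ is thus normal, so $QGT=Q'G$ for some $Q'\in\mathcal Q$. Since $G^TQ'G=G^TQGT=0$, we have $Q'\in\mathcal Q_U$.

So $\mathcal Q_UG$ is stable under right multiplication by symmetric matrices, and these generate the algebra of all $r\times r$ matrices. It follows that $\mathcal Q_UG$ consists of all matrices with columns in some subspace $H\subseteq\mathbb R^m$. By assumption 2, $\dim\mathcal Q_U=r\dim H$.

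Now suppose $H=\mathbb R\nu$, and fix $0\ne Q\in\mathcal Q_U$. Write $QG=\nu\ell^T$ and choose a unit vector $c\perp\ell$. The preceding argument applies at nearby $G'\in\mathcal M$, so $QG'$ has rank one there too. Differentiating, $Q\Delta$ has the form $\nu'\ell^T+\nu\ell'^T$ for every tangent vector $\Delta$. Hence $Q\Delta c\in\mathbb R\nu$.

Let $w\perp\nu$. The functional $Q'\mapsto\langle Q'G,wc^T\rangle$ on $\mathcal Q$ vanishes on $\mathcal Q_U$. So it equals $\langle G^TQ'G,\Sigma\rangle$ for some $\Sigma\in\mathbb S^r$. Thus $\Delta=wc^T-G\Sigma$ is tangent, and

$$Qw=Q\Delta c+\nu\,\ell^T\Sigma c\in\mathbb R\nu.$$

So $Q$ maps a hyperplane into a line and has rank at most 2. ∎

Call $U$ *separating* if $\mathcal Q_U=0$, or equivalently if $\pi(\mathbb S(U))=\mathbb R^k$. The whole space is separating. Let $s$ be the least dimension of a separating subspace. Since $4\le k\le s(s+1)/2$, we have $s\ge3$.

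Being separating is an open condition, so some rational subspace $E$ of dimension $s$ is separating. Change basis so that $E=\mathbb R^s\times\{0\}$, and identify $E$ with $\mathbb R^s$. Each $Q\in\mathcal Q$ is determined by its leading block $Q^\flat$. These blocks form the orthogonal complement in $\mathbb S^s$ of $Y_E=Y\cap\mathbb S(E)$.

**Step 3a: $\dim Y_E\le1$.**

By (H), some $X_0\in S$ has range $E$. Suppose $Y_E$ contains a plane $Y'$. Then $\Phi=(X_0+Y')\cap\mathbb S^s_+$ is contained in $S$. It is a closed planar convex set with interior points and no line. So its boundary is connected and does not lie in a line.

Suppose $X\lambda=0$ with $X\in\Phi$ and $0\ne\lambda\in\mathbb R^s$. The hyperplane $\lambda^\perp$ of $E$ is occupied and not separating. By Proposition 1, $\lambda^Tu$ divides a nonzero rational quadratic form $u^TQ^\flat u$. So only countably many lines $\mathbb R\lambda$ occur. They form a semialgebraic set, so only finitely many occur.

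In particular, each boundary matrix of $\Phi$ has a one-dimensional kernel. The boundary is therefore a finite disjoint union of closed sets $\{X\in\Phi\mid X\lambda=0\}$. Each lies in a line, because $X_0\lambda\ne0$. This contradicts the two properties of the boundary noted above.

**Step 3b: if $Y_E=\mathbb RD$ with $D\ne0$, then $D$ has rank one.**

Take $D$ rational and suppose $\operatorname{rank}D\ge2$. Let $\sigma:\mathbb R^k\to\mathbb S^s$ be a rational right inverse of $\pi$, and put

$$F(z,t)=\det(\sigma(z)+tD).$$

Up to an invertible linear substitution, $F$ is the determinant of the generic symmetric matrix, so it is irreducible. Its degree in $t$ is $\operatorname{rank}D$.

By (H), there is $z\in\Gamma$ such that $F(z,\cdot)$ has no rational root and the line $\sigma(z)+\mathbb RD$ contains a positive definite matrix $X_0$. This line meets the boundary of $\mathbb S^s_+$ at some $X=\sigma(z)+tD\in S$, with $t$ irrational.

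Let $X\lambda=0$ with $\lambda\ne0$, and let $U=\lambda^\perp\subseteq E$. The leading blocks of $\mathcal Q_U$ are the matrices

$$\lambda\circ\rho:=\lambda\rho^T+\rho\lambda^T\qquad\text{with }\lambda^TD\rho=0.$$

They form a rational space of dimension at least $s-1\ge2$. By (G), we may take $\lambda$ rational. Then $\sigma(z)\lambda=-tD\lambda$ forces both sides to vanish. This gives $X_0\lambda=0$, a contradiction.

⇒ After a rational change of basis in $E$, either $Y_E=0$ (Case I) or $Y_E=\mathbb Re_se_s^T$ (Case II).

Put $r=s-1$. Let $\Lambda=\mathbb R^s$ in Case I and $\Lambda=\mathbb R^{r}\times\{0\}$ in Case II. For $\lambda\in\mathbb R^s$ and $\rho\in\Lambda$, let $Q_{\lambda,\rho}\in\mathcal Q$ have leading block $\lambda\circ\rho$. These matrices span $\mathcal Q$, even if only independent pairs $\lambda,\rho$ are used.

**Step 3c: for independent $\lambda\in\mathbb R^s$ and $\rho\in\Lambda$,**

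$$Q_{\lambda,\rho}\,u=0\quad\text{for all }u\in E\text{ orthogonal to }\lambda\text{ and }\rho.\tag{1}$$

- **Case I.** We first show that
$$\text{for every }G\in\mathbb R^{m\times r}\text{ there is }0\ne Q\in\mathcal Q\text{ with }QG=0.\tag{2}$$
  Otherwise assumption 2 of Lemma 1 holds on a nonempty Zariski open set. So does assumption 1, as $G=[e_1\cdots e_r]$ shows. On the intersection of these sets, $\varphi$ is a submersion. Its image is an open cone, so it meets $\Gamma$. Lemma 1 then says that $r$ divides $k-r(r+1)/2=r+1$, which is false.

  Apply (2) to a $G$ with range $\lambda^\perp\subseteq E$. The resulting $Q^\flat$ is a multiple of $\lambda\lambda^T$. So $Q_{\lambda,\lambda}$ annihilates this hyperplane of $E$, and (1) follows by polarization.

- **Case II.** Let $\lambda_s\ne0$, and let $G\in\mathbb R^{m\times r}$ have range $U=\lambda^\perp\subseteq E$. Assumption 1 holds because $\mathbb S(U)\cap Y=0$. For assumption 2, $QG=0$ makes $Q^\flat$ a multiple of $\lambda\lambda^T$ with zero $(s,s)$ entry, so $Q=0$. Also, $\mathcal Q_U=\{Q_{\lambda,\rho}\mid\rho\in\Lambda\}$ has dimension $r$.

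  On $\mathbb S(E)$, the map $\pi$ records the first $r$ rows $[X'\ a]$, up to a linear isomorphism. If $X'\succ0$, these rows have a positive semidefinite completion of rank $r$, with kernel vector $(-X'^{-1}a,1)$. Requiring $X'\succ0$ and $-X'^{-1}a$ to lie in a given nonempty open set defines a nonempty open cone.

  So by (H), we can arrange $GG^T\in S$ for a dense set of directions $\lambda$. Lemma 1 and continuity give
$$\operatorname{rank}Q_{\lambda,\rho}\le2\quad\text{for all }\lambda\in\mathbb R^s,\ \rho\in\Lambda.\tag{3}$$
  For independent $\lambda,\rho$, the leading block already has rank 2. The matrix formed by the first $s$ columns of $Q_{\lambda,\rho}$ therefore has the same kernel as that block. This is (1).

**Step 3d: splitting off the common kernel.**

Fix $w\in\mathbb R^m$, and let $\tau(\lambda,\rho)$ consist of the first $s$ coordinates of $Q_{\lambda,\rho}w$. It depends linearly on $\lambda\circ\rho$. By (1), it lies in $\operatorname{span}(\lambda,\rho)$ whenever $\lambda,\rho$ are independent and one of them is in $\Lambda$.

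For $i\ne j$, write $\tau(e_i,e_j)=a_{ij}e_i+a_{ji}e_j$. For distinct $i,j,l$, the pair $(e_i+e_l,\,e_j)$ gives $a_{ij}=a_{lj}$. Call this common value $a_j$. Replacing $w$ by $w-\sum_{j\le s}a_je_j$ makes $\tau(e_i,e_j)=0$ for all $i\ne j$.

Now let $e_j\in\Lambda$, and choose $i,l$ with $i,j,l$ distinct. For all $(t,t')\ne(0,0)$,

$$\tau(e_j,e_j)=\tau(e_j+te_i,\ e_j+t'e_l)\in\operatorname{span}(e_j+te_i,\ e_j+t'e_l).$$

These planes have zero intersection, so $\tau=0$.

Hence the rational subspace

$$W=\{w\mid u^TQw=0\text{ for all }u\in E,\ Q\in\mathcal Q\}$$

satisfies $E+W=\mathbb R^m$. The sum is direct, because the blocks $\lambda\circ\rho$ have no common kernel vector. Change basis so that $W=\{0\}\times\mathbb R^{m-s}$. Every $Q\in\mathcal Q$ is now block diagonal, say $Q=Q^\flat\oplus Q^W$.

- In Case II, (3) gives $Q^W_{\lambda,\rho}=0$ for independent $\lambda,\rho$.
- In Case I, let $u_1,\dots,u_r$ span $\lambda^\perp\subseteq E$ and let $w\in W$. Apply (2) to $G=[u_1+w,\ u_2,\dots,u_r]$. The resulting $Q$ is a nonzero multiple of $Q_{\lambda,\lambda}$ and satisfies $Q^Ww=0$. So $Q^W_{\lambda,\lambda}=0$ for all $\lambda$.

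⇒ In both cases $Q^W=0$ for every $Q\in\mathcal Q$. Since $Y=\mathcal Q^\perp$, the set $\mathcal L$ has block type.

#### Step 4: The arithmetic of block type

**Lemma 2.** *For $\mathcal L$ of block type of order $s$, the following are equivalent.*

- *(a) The hull is not closed.*
- *(b) Some $X\in S$ has leading block $X^\flat$ of rank at most $s-2$.*
- *(c) Some $R\in\mathcal R$ has rank at most $s-2$.*
- *(d) For each prime $p\mid N$, some matrix of $\mathcal R_p$ has rank at most $s-2$.*
- *(e) Some $R\in\mathcal R$ satisfies $N\mid d_{s-1}(R)$.*

*Proof.* The space $\mathcal Q_U$ depends only on the projection of $U$ to $\mathbb R^s$. The projections of occupied subspaces are exactly the subspaces containing $\operatorname{range}(X^\flat)$ for some $X\in S$.

**(b) ⇒ (a).** Choose $\lambda\in\ker X^\flat$ not proportional to a rational vector. The subspace $U=\lambda^\perp\times\mathbb R^{m-s}$ is occupied. The space $\mathcal Q_U$ has dimension at least 2 and consists of multiples of $\lambda^Tu$. By (G), it is irrational.

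**(a) ⇒ (b).** Suppose (b) fails. By Proposition 1, it suffices to show that every singular $X^\flat$ with $X\in S$ has a rational kernel line. In type I, $X^\flat$ is rational.

In type II, $\ker X^\flat$ lies in the rational space $\ker R(X)$. If that space is a line, we are done. Otherwise it contains a rational $v\ne0$ with $v_s=0$. Then $v^TX^\flat v=0$, so $v$ spans $\ker X^\flat$.

**(b) ⇒ (c) ⇒ (d)** is immediate.

**(d) ⇒ (e).** By the Chinese remainder theorem, one $R\in\mathcal R$ agrees with each $p$-adic witness modulo the exact power $p^e$ dividing $N$. Uniqueness of the Smith form over $\mathbb Z/p^e\mathbb Z$ gives $p^e\mid d_{s-1}(R)$.

**(e) ⇒ (b).** Let $h\in\{s,s-1\}$ be the number of rows of $R$. The Smith form gives $C\in GL_h(\mathbb Z)$ such that rows $s-1,\dots,h$ of $CR$ vanish modulo $N$. The change of basis $C\oplus I$ preserves $Y$ and the integer matrices. So we may assume that these rows of $R$ itself vanish modulo $N$.

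Subtract $N$ times an integer symmetric matrix to make these rows, and the matching columns, zero. Add a large multiple of $N$ to the first $s-2$ diagonal entries, so that the leading block of order $s-2$ is positive definite. In type II, choose the free $(s,s)$ entry so that the Schur complement of this block vanishes. Set all entries outside the leading $s\times s$ block to zero. The result lies in $S$ and has rank $s-2$. ∎

Steps 2–4 prove Theorem 1. For Corollary 1, scale by $N$. Then $\mathcal R$ consists of the integer symmetric matrices congruent to $-M$ modulo $N$. They all have the same Smith form modulo $N$, so (e) reads $N\mid d_{m-1}(M)$. ∎

**Example 2.** In Corollary 1, $b=\operatorname{diag}(\frac12,\frac12,0)$ gives a closed hull, but $b=\operatorname{diag}(\frac12,\frac13,0)$ does not. In the second case, $b+\frac16vv^T$ is an integer matrix for $v=(3,2,0)^T$.

### 2. Checking closedness

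#### Step 1: The cases with $k\le3$

Testing $0\in\mathcal L$ means testing $\beta\in\mathbb Z^k$. This settles $k\le2$ in polynomial time.

For $k=3$, real quantifier elimination gives a description of $\mathcal Z$. If $\mathcal Z$ has dimension 2, there is no finite cover. Otherwise, factor over $\mathbb Q$ a nonzero form vanishing on $\mathcal Z$. A finite cover exists exactly when every nonlinear factor has finitely many zeros in $\mathcal Z$. The linear factors and these algebraic points then form one.

The set $\mathcal Z(z)$ depends only on the ray of $z$. For each of the finitely many exceptional rays, meeting $\Gamma$ is a linear Diophantine question. The set $\mathcal Z(z)$ is either uncountable or a computable finite set of algebraic points. So we can decide whether it has an irrational point.

#### Step 2: Recognizing block type when $k\ge4$

Compute the common kernel $W$ of $\mathcal Q$, put $s=m-\dim W$, and move $W$ to the last coordinates.

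- Type I holds exactly when $k=s(s+1)/2$.
- Type II holds exactly when the orthogonal complement of $\mathcal Q$ in $\mathbb S^s$ is spanned by a matrix of rank one.

These tests, and the computation of $R_0,\dots,R_k$ and $N$, take polynomial time.

By Lemma 2(e), a vector $x\in\{0,\dots,N-1\}^k$ certifies that the hull is not closed. Smith forms are computable in polynomial time [9]. This proves parts 1 and 2 of Theorem 2, and decidability.

#### Step 3: Testing one prime when $k$ is fixed

Factor $N$ and use Lemma 2(d). Since $k$ determines $s$ and the type, the condition at $p$ is one fixed first-order formula over the valued field $\mathbb Q_p$. Its parameters are the entries of $R_0,\dots,R_k$. We use three quantifier elimination theorems.

- By Pas [10], for all large $p$ the formula is equivalent to a fixed Boolean combination of conditions on finitely many fixed integer polynomials in the parameters. These conditions are equations, Presburger conditions on their valuations, and first-order conditions over $\mathbb F_p$ on their first nonzero $p$-adic digits.
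- By Kiefe [11], for all large $p$ each fixed formula over $\mathbb F_p$ is equivalent to a fixed Boolean combination of statements $\exists t\,g(t)=0$. Here $g$ is a fixed integer polynomial in $t$ and the free variables. Such a statement is decided by computing $\gcd(g,t^p-t)$ with repeated squaring.
- By Macintyre [12], for each of the finitely many remaining primes the formula is equivalent to a fixed Boolean combination of equations and statements that a fixed polynomial is an $e$-th power in $\mathbb Q_p$. Such a statement depends only on the valuation and a bounded number of digits.

⇒ Each test takes time polynomial in the input size. This proves part 3. ∎

### 3. Hardness for pure integer problems

#### Step 1: Quadratic residuosity

The set in Theorem 3(1) satisfies the standing assumption and has type I with $s=3$. By Lemma 2, its hull fails to be closed exactly when the displayed matrix has rank at most one for some $x\in\mathbb Z^6$.

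If it does, the leading $2\times2$ minor gives $x_2^2\equiv\alpha\pmod N$. Conversely, if $\xi^2\equiv\alpha\pmod N$, then $vv^T$ has the displayed form for $v=(1,\xi,0)^T$.

#### Step 2: Satisfiability

We use the reduction to singular matrices from [13]. Given a 3-CNF formula, write an arithmetic formula $g$ over $\mathbb F_2$ that vanishes exactly at the satisfying assignments. Valiant's construction [14] gives, in polynomial time, a $t\times t$ matrix $M(x)$ with $\det M=g$, whose entries are variables or the constants $0,1$. We may take $t\ge2$.

Consider the integer vectors $x$ and integer matrices $Z\in\mathbb S^{2t}$ with

$$\begin{pmatrix}0&M(x)\\M(x)^T&0\end{pmatrix}+2Z\succeq0.$$

This set satisfies the standing assumption and has type I, with $s=2t$ and $N=2$. Modulo 2, the matrix has rank $2\operatorname{rank}M(x)$. So Lemma 2(e) holds exactly when some $M(x)$ is singular modulo 2.

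⇒ The hull is closed if and only if the formula is unsatisfiable. Membership in coNP follows from Theorem 2, since $n_2=0$ and $m\ge3$ give $k\ge6$. ∎
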